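# Exact Penalty Thresholds for Better-than-Chance Prediction with Nuisance-Randomized Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

Nuisance-Randomized Distillation (NuRD) maximizes the information a representation has about the label, minus $\lambda$ times its dependence on a nuisance. NuRD's guarantees assume exact independence and concern log-likelihood, yet the method is run at $\lambda=1$ and judged by accuracy. We ask what a finite $\lambda$ guarantees, and give sharp answers for a balanced binary label and an arbitrary nuisance.

For $\lambda\ge1$, every maximizer of the population objective is at least as accurate as chance under every nuisance-label relationship whose density ratio to the nuisance-randomized distribution is at most $1+\lambda$. The constant $1+\lambda$ cannot be improved. Moreover, $\lambda=1$ is exactly the smallest weight that protects accuracy against all shifts that preserve the marginal of the nuisance. Protecting log-likelihood takes exactly four times the weight. We also find the exact weight at which NuRD's ranking of examples survives a bounded shift. The accuracy guarantee comes from a relabeling property of NuRD's optima. Neither a nearly maximal objective nor an exactly uncorrelating representation implies it.

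## 1 Introduction

A classifier that separates cows from penguins by their backgrounds can do worse than a coin flip once cows appear on snow. Puli, Zhang, Oermann and Ranganath [1] model this failure with a family of distributions that differ only in how the label relates to a nuisance. Their method, NuRD, first makes the label and the nuisance independent. It then distills a representation that predicts the label, with a penalty of weight $\lambda$ on dependence on the nuisance.

The theory in [1] applies when the penalty is zero. At a finite weight, the optimum generally accepts some dependence in exchange for information about the label. Puli et al. note that a small weight can give models worse than chance, and that $\lambda=5$ already destabilizes training on some seeds. Their main experiments use $\lambda=1$. This raises a question: *how large must $\lambda$ be for NuRD to be no worse than chance?*

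One might expect the answer to depend on the covariates, since a faint signal is easily overturned by a little leaked nuisance. We show that one weight works for all covariates, and that the smallest such weight is a $\chi^2$-divergence measuring the shift.

In section 2, we define the size of a shift and a property of NuRD's optima that we call stability. In section 3, we give exact thresholds for accuracy, log-likelihood and ranking. Section 4 compares these results with earlier guarantees. Section 5 evaluates the thresholds on the shifts used in [1], where $\lambda=1$ is enough for accuracy and not enough for log-likelihood.

## 2 Shift Ranges and Stable Representations

A nuisance-varying family [1] consists of distributions
$$p_D(y,z,x)=p(y)\,p_D(z\mid y)\,p(x\mid y,z)\tag{1}$$
over a label $y$, a nuisance $z$ and covariates $x$. Unless stated otherwise, $y$ is uniform on $\{0,1\}$. A representation $r$ is a function of $x$ and, optionally, of independent noise. All variables take values in standard Borel spaces, and $\lambda>0$.

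Let $p_\circ$ be the member on which distillation is run. When nuisance-randomization is exact, $p_\circ$ equals $p_\perp=p(y)p_{tr}(z)p(x\mid y,z)$. Our proofs allow any member, so they also cover imperfect reweighting. Information terms are computed under $p_\circ$.

NuRD penalizes $\mathbf I([y,r];z)=\mathbf I(y;z)+\mathbf I(r;z\mid y)$. Up to a constant, it therefore maximizes
$$J_\lambda(r)=\mathbf I(y;r)-\lambda\,\mathbf I(r;z\mid y).\tag{2}$$

Let $P$ be the law of $r$ under $p_\circ$. For a value $v$ of $r$, write
$$q_y(v)=p_\circ(y\mid r=v),\qquad q=q_1,\qquad \pi_y(v)=p_\circ(z\in\cdot\mid y,r=v).$$
We drop the argument $v$, and a prime denotes evaluation at a second value $v'$. NuRD outputs the probability $q$ and predicts $1$ when $q>1/2$. On a test member $p_{te}$, its *advantage* and its *gain* are
$$\mathrm{Adv}_{te}=2\cdot\text{accuracy}-1,\qquad \mathrm{Gain}_{te}=\mathbb E_{p_{te}}\log\frac{q_y(r)}{p(y)}.$$
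The gain is the performance measure of [1] minus its value for prediction without covariates. Both quantities vanish at chance. We write $\mathrm{Adv}_\circ$ for the advantage under $p_\circ$.

**The size of a shift.** A test member is described by the ratio $w(y,z)=p_{te}(z\mid y)/p_\circ(z\mid y)$, which has mean one in each class. Our guarantees allow $w$ to vanish.

**Definition 1.** A **shift range** is an interval $[a,b]$ with $0\le a<1<b<\infty$ and $ab\le1\le(a+b)/2$. Its **size** is $c=(1-a)(b-1)$.

This definition includes three common ways to bound a shift:

- the one-sided range $[0,W]$ with $W\ge2$, of size $W-1$;
- the additive range $[1-\delta,1+\delta]$ with $0<\delta\le1$, of size $\delta^2$;
- the multiplicative range $[1/\Gamma,\Gamma]$ with $\Gamma>1$, of size $(\Gamma-1)^2/\Gamma$.

Let $\chi^2=\mathbb E_{p_\circ}(w-1)^2$. If $w\in[a,b]$, then $c-\chi^2=\mathbb E_{p_\circ}(w-a)(b-w)\ge0$. So $c$ is the largest $\chi^2$-divergence in the range, attained when $w$ takes only the two extreme values.

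**What does not protect accuracy.** Puli et al. call $r$ *uncorrelating* if $y\perp z\mid r$ under $p_\perp$, and prove that such representations have nonnegative gain. The analogous statement for accuracy is false. A good value of the objective does not help either.

**Proposition 1.** Let $p_\circ=p_\perp$ with $z$ uniform on $\{\pm1\}$, and let $w=1-\delta(2y-1)z$ with $0<\delta<1$.

1. There are covariates for which $r=x$ is uncorrelating and has test accuracy arbitrarily close to $(1-\delta)/2$.
2. For every $\lambda$, there are covariates for which $J_\lambda(x)>0$, the ratio $J_\lambda(x)/\sup_rJ_\lambda(r)$ is arbitrarily close to $1$, and $r=x$ has test accuracy below $1/2$.

The examples are in appendix A.6. In the first, $x$ maximizes the alternative objective $\mathbf I(y;r)-\lambda\mathbf I(y;z\mid r)$ of [1] for every $\lambda$. No weight on that penalty protects accuracy.

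**Stability.** NuRD updates the representation against a predictor and a critic. When both are optimal for the current representation, sending a sample $(y,z)$ to the value $v$ earns the score
$$\log q_y(v)-\lambda\log\frac{d\pi_y(v)}{dp_\circ}(z).$$
Freeze this score, and relabel as $v$ the samples currently sent to $v'$. Their mean score changes by
$$\Delta(v',v)=\lambda\sum_yq'_y\,\mathrm{KL}(\pi'_y\,\|\,\pi_y)-\sum_yq'_y\log\frac{q'_y}{q_y}.\tag{3}$$
We set $\Delta=-\infty$ when the last sum is infinite.

**Definition 2.** The **defect** of $r$ is $\varepsilon=\iint\max(\Delta,0)\,dP\,dP$. The representation is **$\lambda$-stable** if $\varepsilon=0$.

The defect is the score gained by proposing a random new value and accepting it when it helps. So any representation that is a best response to its own optimal predictor and critic is stable. The same holds for maximizers.

**Lemma 1.** If $J_\lambda(r)$ is finite and no noisy function of $r$ has a larger objective, then $r$ is $\lambda$-stable. In particular, every maximizer of $J_\lambda$ is $\lambda$-stable.

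The proof is in appendix A.1. For cows and penguins, stability says that two values of the representation can disagree about the background only to the extent that they disagree about the animal.

## 3 Exact Thresholds for the Penalty

**Theorem 1.** Let $w$ take values in a shift range of size $c$.

1. (Accuracy) If $\lambda\ge c$ and $r$ is $\lambda$-stable, then for every threshold $\tau$,
$$p_{te}(q(r)>\tau\mid y=1)\ \ge\ p_{te}(q(r)>\tau\mid y=0).$$
In particular, $\mathrm{Adv}_{te}\ge0$.
2. (Log-likelihood) If $\lambda\ge4c$, then every representation satisfies
$$\mathrm{Gain}_{te}\ \ge\ \gamma\,J_\lambda(r),\qquad\gamma=\tfrac12\Big(1+\sqrt{1-4c/\lambda}\Big).$$
3. (Sharpness) Fix any $p_\circ(z\mid y)$ and any such $w$. If $\lambda<\chi^2$, there is a binary covariate for which $J_\lambda$ has maximizers and all of them have $\mathrm{Adv}_{te}<0$. If $\lambda<4\chi^2$, the same holds with $\mathrm{Gain}_{te}<0$.

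The proofs are in appendices A.2–A.5. Strictly positive ratios in the range have $\chi^2$ arbitrarily close to $c$. Hence NuRD's maximizers are no worse than chance on the whole range, for all families, **if and only if $\lambda\ge c$ for accuracy, and if and only if $\lambda\ge4c$ for log-likelihood.**

The first part gives $\lambda$ a direct meaning: a weight $\lambda\ge1$ covers all density ratios up to $1+\lambda$. An adversary may choose, separately for each class, any set of backgrounds with probability at least $1/(1+\lambda)$ and test only there. NuRD's ROC curve still does not fall below the diagonal.

If the test distribution keeps the training marginal of the nuisance, then $p_{te}(z\mid y)\le2p_{tr}(z)$. Relative to $p_\perp$, all such shifts lie in $[0,2]$. So $\lambda=1$ covers all of them, whatever the dimension of the nuisance. Applying part 3 to the shifts of proposition 1, with $\delta\to1$, shows that no smaller weight does.

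The second part compares NuRD with its idealized version. A representation with $[y,r]\perp z$ has gain $\mathbf I(y;r)=J_\lambda(r)$ on every member. A maximizer of $J_\lambda$ therefore keeps at least a fraction $\gamma\ge1/2$ of the best such gain. The guarantee jumps at $\lambda=4c$: just below that weight, the gain can be negative.

**How much accuracy is kept.** The advantage is affine in $w$, which makes part 1 quantitative.

**Corollary 1.** If $|w-1|\le\delta$ and $r$ is $\lambda$-stable, then
$$|\mathrm{Adv}_{te}-\mathrm{Adv}_\circ|\le\frac{\delta}{\sqrt{\min(\lambda,1)}}\,\mathrm{Adv}_\circ .$$

To see this, apply part 1 to the two ratios $1\pm(w-1)\sqrt{\min(\lambda,1)}/\delta$. For $\lambda\le1$ and $\delta<1$ the constant is optimal, by (9) in appendix A.5.

The next bound gives up the optimal constant. In return, it improves as $\lambda\to\infty$ and allows unfinished optimization.

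**Proposition 2.** If $w$ takes values in an interval $[a,b]$ and $r$ has defect $\varepsilon$, then
$$|\mathrm{Adv}_{te}-\mathrm{Adv}_\circ|\le\frac{b-a}{\sqrt{2\lambda}}\big(\mathrm{Adv}_\circ+\sqrt\varepsilon\big).$$

**Ranking.** A sufficiently large finite weight also preserves the order of NuRD's predictions. This result needs neither a balanced nor a binary label.

**Theorem 2.** Let $y$ take finitely many values. Suppose that $\sup_zw(y,z)\le\Gamma\inf_zw(y,z)$ for each $y$, where $\Gamma>1$. Let $r$ be $\lambda$-stable with
$$\lambda\ge\frac{(\Gamma-1)^2}{4\Gamma}.$$
Then, for almost all pairs $v,v'$ at which every label has positive probability,
$$\sum_y(q'_y-q_y)\log\frac{p_{te}(y\mid r=v')}{p_{te}(y\mid r=v)}\ge0.$$
For a binary label, $q'<q$ implies $p_{te}(y=1\mid r=v')\le p_{te}(y=1\mid r=v)$ for almost all pairs. For every smaller $\lambda$, these conclusions can fail at every maximizer.

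For a binary label, the shift may then miscalibrate NuRD's probabilities, but it cannot reverse their order. Proposition 2 and theorem 2 are proved in appendix A.7.

## 4 Related Work

Table 1 lists the closest guarantees. To our knowledge, none of the earlier results gives a finite weight that keeps accuracy at or above chance for all covariates.

**Table 1.** Guarantees under a changing nuisance-label relationship.

| Work | Hypothesis | Conclusion |
|---|---|---|
| Puli et al. [1] | $y\perp z\mid r$ exactly | log-likelihood no worse than chance |
| Makar et al. [2] | binary $z$; $y$ a function of the representation | risk gap at most twice an MMD |
| Yi et al. [3] | bounded loss | risk gap at most the within-class variation of the risk across $z$ |
| Theorem 1 | stability at a finite weight; bounded shift | accuracy no worse than chance, at the optimal weight |

**Exact independence.** Veitch et al. [4] and Yi et al. [3] study predictors with $r\perp z\mid y$, whose risk is constant across the family. Wald et al. [5] study exact calibration in several environments. These conditions can handle unbounded shifts, but a finite penalty does not generally enforce them.

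Puli et al. adopt the joint-independence penalty to remove local optima, and they show that joint independence can cost log-likelihood. Proposition 1 and theorem 1 give another reason for their choice: of their two penalties, only this one protects accuracy.

**Bounds through the value of a penalty.** The bounds in [2, 3] add a measure of residual dependence to the risk. Federici et al. [6] bound the effect of a shift by information terms, and Zhao et al. [7] study the attainable trade-offs between information and invariance. Part 2 of theorem 1 is a change-of-measure bound in this tradition, and its contribution is the exact threshold. By proposition 1, part 1 cannot be obtained by bounding the advantage below by a multiple of the objective.

**Penalty weights as shift sizes.** In anchor regression [8], the penalized linear objective equals a worst-case squared error over shifts whose size is set by the weight. Theorem 1 gives NuRD's weight a similar reading, without linearity and for a loss that NuRD does not optimize.

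**Techniques.** Objectives that reward one mutual information and penalize another appear in Chechik and Tishby [9]. Constraining an optimal signal by pooling two of its values is an idea from information design, notably Rayo and Segal [10]. Appendix A.5 uses the description of signals by their posteriors from [11]. Lemma 3 is a two-point inequality of Beckner type, a class studied by Latała and Oleszkiewicz [12]. We derive the form we need from an inequality of Ricard and Xu [13].

## 5 Benchmarks

The image experiments in [1] train with a binary factor (color, habitat or hospital) that agrees with the label $90\%$ of the time. They test with $10\%$ agreement. Table 2 takes this factor as the nuisance and treats the classes as balanced. Its entries are computed from theorems 1 and 2; we ran no experiments.

**Table 2.** Weights that protect NuRD for all covariates. The accuracy and log-likelihood entries are necessary and sufficient. The ranking entries are sufficient.

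| Shift | $w$ | Accuracy | Log-likelihood | Ranking |
|---|---|---|---|---|
| 90/10 reversal, distilling on $p_\perp$ | $\{0.2,\,1.8\}$ | $0.64$ | $2.56$ | $16/9$ |
| 90/10 reversal, distilling on $p_{tr}$ | $\{1/9,\,9\}$ | $64/9$ | $256/9$ | $1600/81$ |
| All shifts that keep the nuisance marginal, distilling on $p_\perp$ | $[0,2]$ | $1$ | $4$ | not covered |

**Results.** Under the reversal, NuRD at $\lambda=1$ keeps at least a fifth of its advantage, by corollary 1. Its log-likelihood can still be worse than that of prediction without covariates.

The second row measures the value of NuRD's first step. The exact constraint $r\perp z\mid y$ is the same on every member of the family, so nuisance-randomization makes no difference once that constraint holds. At a finite weight, it lowers the required $\lambda$ by a factor of $100/9$.

## 6 Discussion

NuRD does not need to remove the nuisance completely to avoid doing worse than chance. Its optima tie information about the nuisance to information about the label, one pair of values at a time. This protects accuracy once $\lambda$ reaches the size of the shift range. Log-likelihood is protected at four times that weight.

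**Limitations and the future.** The results concern population objectives, optimal critics, and a nuisance for which (1) holds. Gradient descent on a restricted network need not reach a stable representation. Proposition 2 covers that case through the defect, but without the optimal constant.

The counterexamples use weak signals, so they locate the thresholds without showing how severe a failure can be. Unbounded ratios, as in the Gaussian experiment of [1], are not covered. Intervals outside definition 1 can be enlarged to shift ranges, but we do not determine their exact thresholds. The accuracy threshold for three or more classes is open.

## A Further details and proofs

Let $d(\alpha'\|\alpha)$ be the KL-divergence between two Bernoulli distributions. We use Gibbs' inequality, $\mathrm{KL}(Q'\|Q)\ge\mathbb E_{Q'}h-\log\mathbb E_Qe^h$. Terms with zero weight are omitted from sums. Define
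$$m_y(v)=\mathbb E_{z\sim\pi_y(v)}\,w(y,z),\qquad f_y=2q_ym_y .$$
By (1), for a balanced binary label, $f_y$ is the density of $p_{te}(r\mid y)$ with respect to $P$.

### A.1 Maximizers are stable

*Proof of lemma 1.* The argument works for any finite label set. Fix $\nu\in(0,1)$. Independently of the data and of each other, draw $C\sim\mathrm{Bernoulli}(\nu)$ and $\tilde r\sim P$. Put $(v',v)=(r,\tilde r)$ if $C=1$, and $(v',v)=(\tilde r,r)$ otherwise.

The triple $(v',v,C)$ is equivalent to $r$ together with independent noise, so its objective is $J_\lambda(r)$. The pair $(v',v)$ has law $P\otimes P$ and is independent of $C$. Conditionally on the pair, let
$$D_\nu(v',v)=\mathbf I(C;y)-\lambda\,\mathbf I(C;z\mid y).$$

Let $u$ report the pair, and also report $C$ unless $D_\nu<0$. By the chain rule,
$$J_\lambda(r)-J_\lambda(u)=\iint\min(D_\nu,0)\,dP\,dP.$$
Since $u$ is a noisy function of $r$, the left side is nonnegative. So almost every pair has $D_{1/n}\ge0$ for all $n\ge2$.

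Fix such a pair with $K=\sum_yq'_y\log(q'_y/q_y)<\infty$. Using $(q_y)$ as the reference law for the label gives $\mathbf I(C;y)\le\nu K$. Keeping only the terms with $C=1$ gives
$$\mathbf I(C;z\mid y)\ge\nu\sum_yq'_y\,\mathrm{KL}(\pi'_y\|\bar\pi_y),\qquad\bar\pi_y=\frac{\nu q'_y\pi'_y+(1-\nu)q_y\pi_y}{\nu q'_y+(1-\nu)q_y}.$$
Hence $\lambda\sum_yq'_y\mathrm{KL}(\pi'_y\|\bar\pi_y)\le K$ for $\nu=1/n$.

If $q'_y>0$, then $q_y>0$ because $K<\infty$. So $\bar\pi_y\to\pi_y$ in total variation as $n\to\infty$. Lower semicontinuity of KL gives $\Delta(v',v)\le0$. ∎

### A.2 Key lemmas

In parts 1 and 2 of theorem 1, we may assume $ab<1$. Indeed, if $ab=1$, then $a+b>2$. For small $\eta>0$, the ratio $1+(1-\eta)(w-1)$ lies in a shift range $[a,b_\eta]$ with $b_\eta<b$ and $b_\eta\to b$. Test probabilities and gains are affine in $w$, so the conclusions pass to the limit $\eta\to0$.

Since $c=a+b-1-ab$ and $a+b\ge2$, we can define
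$$L=\frac c{1-ab}\ge1,\qquad W=L+1,\qquad k=\frac{2L}W\in[1,2).$$
The first lemma reduces every shift range to a one-sided range.

**Lemma 2.** We have $b\le W$. If a function with values in $[a,b]$ has means $m'$ and $m$ under $\pi'$ and $\pi$, then
$$L\,d(m'/W\,\|\,m/W)\le c\,\mathrm{KL}(\pi'\|\pi).$$

*Proof.* Expanding both sides verifies
$$\frac{t(W-t)}L-\frac{(t-a)(b-t)}c=\frac{ab}c(t-1)^2\ge0.$$
Taking $t=b$ gives $b\le W$. Using $d(\alpha'\|\alpha)=\int_\alpha^{\alpha'}\frac{\alpha'-t}{t(1-t)}\,dt$,
$$L\,d\Big(\frac{m'}W\Big\|\frac mW\Big)=\int_m^{m'}\frac{L(m'-t)}{t(W-t)}\,dt\le\int_m^{m'}\frac{c(m'-t)}{(t-a)(b-t)}\,dt=c\,d\Big(\frac{m'-a}{b-a}\Big\|\frac{m-a}{b-a}\Big).$$
By data processing, the last divergence is at most $\mathrm{KL}(\pi'\|\pi)$. ∎

**Lemma 3.** Let $g$ take values $g_0,g_1\ge0$ with probabilities $q_0,q_1>0$. For $1\le k\le2$,
$$\|g\|_2^2-\|g\|_k^2\le\frac{2-k}4\,(g_0-g_1)^2.$$

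*Proof.* Theorem 1 of [13], applied on a probability space, states that for $1<k\le2$,
$$\|g\|_k^2\ge(\mathbb Eg)^2+(k-1)\|g-\mathbb Eg\|_k^2.$$
For $k=1$ this is immediate.

The lemma is trivial if $g_0=g_1$, so scale to $|g_0-g_1|=2$. Put $s=k-1$ and $V=4q_0q_1=\operatorname{Var}g$. Write $\{2q_0,2q_1\}=\{\sqrt Ve^{t},\sqrt Ve^{-t}\}$ with $t\ge0$, so that $\cosh t=V^{-1/2}$.

Concavity of $\tanh$ on $[0,\infty)$ gives $\tanh(st)\ge s\tanh t$. Integrating gives $\cosh(st)\ge(\cosh t)^{s^2}$. Therefore
$$\|g-\mathbb Eg\|_k^k=2^kq_0q_1(q_0^s+q_1^s)=V^{1+s/2}\cosh(st)\ge V^{(1+s)(2-s)/2}.$$
So $\|g-\mathbb Eg\|_k^2\ge V^{2-s}\ge1-(2-s)(1-V)$, by Bernoulli's inequality. Since $s(2-s)\le1$,
$$\|g\|_2^2-\|g\|_k^2\le V-s+s(2-s)(1-V)\le1-s=2-k.\qquad∎$$

The next lemma is the main step. If the test distribution favors label $1$ at some value of the representation, this constrains the test densities at every value that NuRD scores higher.

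**Lemma 4.** Let $\lambda\ge c$ and $q'<q$, and put
$$\theta=\Big(\frac{q'(1-q)}{q(1-q')}\Big)^{1/k}\in[0,1).$$

1. If $\Delta(v',v)\le0$ and $f'_1\ge f'_0$, then $f_0-1\le\theta(f_1-1)$.
2. If $\Delta(v,v')\le0$ and $f_0\ge f_1$, then $f'_1-1\le\theta(f'_0-1)$.

*Proof.* The second claim is the first with the two labels exchanged and the two values exchanged. We prove the first. If $q=1$, then $f_0=\theta=0$ and the claim holds. So assume $0<q<1$.

Put $\alpha_y=m_y/W$ and $t_y=q'_y/q_y$. By (3) and lemma 2,
$$L\sum_yq'_y\,d(\alpha'_y\|\alpha_y)\le\sum_yq'_y\log t_y.\tag{4}$$
For $s\ge0$, let $s_1=s$ and $s_0=-s$. Gibbs' inequality gives
$$d(\alpha'_y\|\alpha_y)\ge s_y\alpha'_y-\log\big(1+\alpha_y(e^{s_y}-1)\big).$$
Also $\sum_yq'_ys_y\alpha'_y=s(f'_1-f'_0)/(2W)\ge0$. Substituting both into (4),
$$\sum_yq'_y\log\Big[t_y^{1/L}\big(1+\alpha_y(e^{s_y}-1)\big)\Big]\ge0.$$

Let $g_y=t_y^{1/k}$. Then $q'_yt_y^{1/L}=q_yg_y^2$, and Jensen's inequality gives
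$$\sum_yq_yg_y^2\big(1+\alpha_y(e^{s_y}-1)\big)\ge1.$$
We have $q_y\alpha_y=f_y/(2W)$. Under the weights $q_y$ we have $\|g\|_k=1$. Since $2-k=2/W$, lemma 3 gives
$$g_0^2f_0(1-e^{-s})-g_1^2f_1(e^s-1)\le2W\big(\|g\|_2^2-1\big)\le(g_0-g_1)^2.\tag{5}$$

Note that $g_1/g_0=\theta<1$. If $g_1=0$, letting $s\to\infty$ in (5) gives $f_0\le1$, as claimed. Otherwise take $e^s=g_0/g_1$. The left side of (5) becomes $(g_0-g_1)(g_0f_0-g_1f_1)$, so $g_0(f_0-1)\le g_1(f_1-1)$. ∎

### A.3 Accuracy

*Proof of theorem 1, part 1.* Let $A=\{q>\tau\}$ and let $B$ be its complement. All integrals are with respect to $P$. Suppose for contradiction that $\int_A(f_1-f_0)<0$. Since each $f_y$ integrates to one,
$$\int_B(f_1-f_0)>0,\qquad\int_A(f_0-1)+\int_B(f_1-1)=\int_A(f_0-f_1)>0.$$
Below we use only that $q$ is strictly larger on $A$ than on $B$. By exchanging the labels and the two sets if necessary, we may therefore assume
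$$\int_A(f_0-1)>0.\tag{6}$$

By Fubini's theorem, there is $v'\in B$ with $f'_1>f'_0$ and with $\Delta(v',v)\le0$ for almost every $v$. The first part of lemma 4 gives
$$f_0-1\le\theta\,(f_1-1)\quad\text{a.e. on }A.\tag{7}$$

By (6), the set $A_+=A\cap\{f_0>1\}$ has positive measure. Almost everywhere on $A_+$, (7) forces $\theta>0$ and $f_1>f_0>1$. In particular $q'>0$, and $q<1$ on $A_+$. Let $q_*\in[q',1)$ be the essential infimum of $q$ on $A_+$. Define
$$\psi(t)=\Big(\frac{t(1-q')}{q'(1-t)}\Big)^{1/k}-1,$$
which is nonnegative and increasing on $[q',1)$. Where $q<1$, (7) reads $f_1-f_0\ge\psi(q)(f_0-1)$.

We claim that the varying slope can be replaced by a constant one:
$$f_1-f_0\ge\psi(q_*)(f_0-1)\quad\text{a.e. on }A.\tag{8}$$
There are three cases.

- If $f_0>1$, then $q\ge q_*$ almost everywhere, and (8) follows because $\psi$ is increasing.
- If $f_0\le1$ and $q\le q_*$, then (8) follows for the same reason.
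- Suppose $f_0\le1$ and $q>q_*$. The points of $A_+$ with score below $q$ have positive measure. So, for almost every such $v$, there is $v''$ with $q''<q$, $f''_1>f''_0>1$ and $\Delta(v,v'')\le0$. If $f_0\ge f_1$, the second part of lemma 4 would give $f''_1-1<f''_0-1$, which is false. Hence the left side of (8) is positive, while the right side is not.

Integrating (8) and using (6) gives $\int_A(f_1-f_0)\ge0$, a contradiction. ∎

### A.4 Log-likelihood

*Proof of theorem 1, part 2.* We may assume that the penalty is finite. Put $\ell_y=2q_y$ and $\phi=\sum_yq_y\log\ell_y$. Then
$$\mathbf I(y;r)=\int\phi\,dP,\qquad\mathrm{Gain}_{te}=\int\sum_yq_ym_y\log\ell_y\,dP.$$

With $t=2q-1$, we have the power series
$$\phi=\sum_{n\ge1}\frac{t^{2n}}{2n(2n-1)},\qquad\frac{\ell_0^s+\ell_1^s}2-1=s(s-1)\sum_{n\ge1}\frac{t^{2n}}{2n(2n-1)}\prod_{j=2}^{2n-1}\frac{j-s}{j-1}.$$
The product is at least $1$ for $0<s\le1$, and lies in $[0,1]$ for $1\le s\le2$. So
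$$\frac{\ell_0^s+\ell_1^s}2-1\le s(s-1)\,\phi\qquad(0<s\le2).$$

Let $\xi$ equal $L$ with probability $1/W$, and $-1$ otherwise. Then $\mathbb E\xi=0$ and $\mathbb E\xi^2=L$. If the probability $1/W$ is replaced by $m_y/W$, the mean becomes $m_y-1$.

Put $\mu=\gamma\lambda L/c$, which is at least $2L$. Gibbs' inequality and then lemma 2 give
$$\begin{aligned}-(m_y-1)\log\ell_y&\le\mu\,d(m_y/W\,\|\,1/W)+\mu\log\mathbb E\,\ell_y^{-\xi/\mu}\\&\le\gamma\lambda\,\mathrm{KL}\big(\pi_y\,\|\,p_\circ(z\mid y)\big)+\mu\big(\mathbb E\,\ell_y^{-\xi/\mu}-1\big).\end{aligned}$$
The random exponent $s=1-\xi/\mu$ lies in $[1/2,3/2]$, so
$$\sum_yq_y\big(\mathbb E\,\ell_y^{-\xi/\mu}-1\big)=\mathbb E\Big[\frac{\ell_0^s+\ell_1^s}2-1\Big]\le\mathbb E[s(s-1)]\,\phi=\frac{L\phi}{\mu^2}.$$
Averaging over $y$ and $v$,
$$\mathrm{Gain}_{te}\ge(1-L/\mu)\,\mathbf I(y;r)-\gamma\lambda\,\mathbf I(r;z\mid y).$$
Finally, $\gamma(1-\gamma)=c/\lambda$ gives $1-L/\mu=\gamma$. ∎

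### A.5 Sharpness

*Proof of theorem 1, part 3.* Let $\sigma_y=2y-1$, and fix $0<\beta<(\lambda\chi^2)^{-1/2}$. For small $\eta>0$, define $x\in\{\pm1\}$ by
$$\mathbb E[x\mid y,z]=\eta\,\sigma_y\big(1-\beta(w(y,z)-1)\big).$$
Under $p_\circ$, $x$ is uniform and $\mathbb E[x\mid y]=\eta\sigma_y$. Since $w$ is bounded, a Taylor expansion gives
$$J_\lambda(x)=\frac{\eta^2}2\,(1-\lambda\beta^2\chi^2)+O(\eta^3),$$
which is positive for small $\eta$.

For any representation, let $t=\mathbb E_{p_\circ}[x\mid r]$. The density of $r$ given $(y,z)$ with respect to $P$ is $1+t\,\mathbb E[x\mid y,z]$. So $J_\lambda(r)=\mathbb E\,j(t)$ for a fixed continuous function $j$ on $[-1,1]$ with $j(0)=0$.

Every mean-zero law $Q$ on $[-1,1]$ occurs as the law of $t$: draw $r$ given $x$ from $(1+xt)\,Q(dt)$. These laws form a weakly compact set, so maximizers exist. At each maximizer the objective is positive, so $t$ is not almost surely zero.

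Let $\chi_y^2=\mathbb E_{p_\circ}[(w-1)^2\mid y]$, whose average over $y$ is $\chi^2$. Then
$$q=\frac{1+\eta t}2,\qquad f_y=1+\eta\,\sigma_y\,t\,(1-\beta\chi_y^2).$$
It follows that $\mathrm{Adv}_\circ=\eta\,\mathbb E|t|>0$ and
$$\mathrm{Adv}_{te}=(1-\beta\chi^2)\,\mathrm{Adv}_\circ,\qquad\mathrm{Gain}_{te}=\eta^2\,\mathbb E[t^2]\,\Big(\frac12-\beta\chi^2+O(\eta)\Big).\tag{9}$$
The $O(\eta)$ term is uniform over representations.

The product $\beta\chi^2$ can be any positive number below $\sqrt{\chi^2/\lambda}$. It can exceed $1$ when $\lambda<\chi^2$, and it can exceed $1/2$ when $\lambda<4\chi^2$. ∎

### A.6 Examples where accuracy is worse than chance

*Proof of proposition 1.* For the first part, let $x=(z,e)$. The flag $e$ equals $1$ with probability $\eta$ when $z=-\sigma_y$, and it equals $0$ in all other cases. Since $x$ determines $z$, it is uncorrelating.

When $e=1$, the label is known. When $e=0$, we have $p_\perp(\sigma_y=z\mid x)=1/(2-\eta)>1/2$, so the classifier predicts $\sigma_y=z$. Its test accuracy is $\frac{1-\delta}2+\eta\frac{1+\delta}2$. Let $\eta\to0$.

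For the second part, let $x$ be a special symbol that reveals $y$ with probability $\eta^{3/2}$, independently of $(y,z)$. Otherwise let $x\in\{\pm1\}$ have mean $\eta^2\sigma_y+\eta z$. Then
$$\mathbf I(y;x)=\eta^{3/2}\log2+O(\eta^4),\qquad\mathbf I(x;z\mid y)=O(\eta^2).$$
Since $\sup_rJ_\lambda(r)\le\mathbf I(y;x)$, the claims about the objective follow as $\eta\to0$. However, for small $\eta$,
$$\mathrm{Adv}_{te}=\eta^{3/2}+(1-\eta^{3/2})(\eta^2-\delta\eta)<0.\qquad∎$$

### A.7 Approximate stability and ranking

*Proof of proposition 2.* Let $A=\{q>1/2\}$ and let $B$ be its complement. Double integrals run over $v\in A$ and $v'\in B$. From $\int2q_y\,dP=\int f_y\,dP=1$, we obtain
$$\mathrm{Adv}_\circ=4\iint(q-q'),\qquad p_{te}(A\mid y)-p_\circ(A\mid y)=4\iint q_yq'_y(m_y-m'_y).$$
So $|\mathrm{Adv}_{te}-\mathrm{Adv}_\circ|\le4\iint H$, where $H=\sum_yq_yq'_y|m_y-m'_y|$.

Suppose first that $q'\le1-q$. If $q=1$, then $H=0$. Otherwise we use three bounds:

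- $\sum_yq_y^2q'_y\le q(1-q)$, because the left side increases with $q'$ and equality holds at $q'=1-q$;
- $(m_y-m'_y)^2\le\frac{(b-a)^2}2\mathrm{KL}(\pi'_y\|\pi_y)$, by Pinsker's inequality;
- $d(q'\|q)\le(q-q')^2/(q(1-q))$.

Write $\Delta_+=\max(\Delta,0)$. By Cauchy–Schwarz and (3),
$$H^2\le\Big(\sum_yq_y^2q'_y\Big)\sum_yq'_y(m_y-m'_y)^2\le\frac{(b-a)^2}{2\lambda}\Big((q-q')^2+\frac{\Delta_+(v',v)}4\Big).$$
If $q'>1-q$, exchange the labels and the values to get the same bound with $\Delta_+(v,v')$. In both cases,
$$H\le\frac{b-a}{\sqrt{2\lambda}}\Big(q-q'+\tfrac12\sqrt{\Delta_+(v',v)+\Delta_+(v,v')}\Big).$$
By Cauchy–Schwarz, the square root integrates to at most $\sqrt{P(A)P(B)\,\varepsilon}\le\sqrt\varepsilon/2$. ∎

*Proof of theorem 2.* Let $a_y=\inf_zw(y,z)$, which is positive. Write $m_y=a_y(1-\beta_y+\Gamma\beta_y)$ with $\beta_y\in[0,1]$. By the AM–GM inequality, the function $F(\beta)=-\log(1-\beta+\Gamma\beta)$ satisfies
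$$F''(\beta)=\frac{(\Gamma-1)^2}{(1-\beta+\Gamma\beta)^2}\le\frac{(\Gamma-1)^2}{4\Gamma\beta(1-\beta)}\le\frac\lambda{\beta(1-\beta)}.$$
Integrating twice and applying data processing,
$$\frac{m'_y}{m_y}-1-\log\frac{m'_y}{m_y}\le\lambda\,d(\beta'_y\|\beta_y)\le\lambda\,\mathrm{KL}(\pi'_y\|\pi_y).$$

Put $T_y=q'_ym'_y/(q_ym_y)$. Average the last display with weights $q'_y$ and use $\Delta(v',v)\le0$. This gives
$$\sum_yq'_y\log T_y\ \ge\ \sum_yq_yT_y-1\ \ge\ \sum_yq_y\log T_y.$$
Up to a factor that does not depend on $y$, $T_y$ equals $p_{te}(y\mid r=v')/p_{te}(y\mid r=v)$. This proves the inequality.

For a binary label, the inequality says that $q'-q$ and the difference of the test log-odds cannot have opposite signs. In the remaining cases $q'=0$ or $q=1$, and the corresponding test posterior is $0$ or $1$, so the order is also preserved.

For sharpness, take a balanced binary label. In each class, let $w$ equal $(1+\Gamma)/2$ with probability $1/(1+\Gamma)$, and $(1+\Gamma)/(2\Gamma)$ otherwise. Then $\chi_0^2=\chi_1^2=(\Gamma-1)^2/(4\Gamma)$. If $\lambda$ is smaller than this number, appendix A.5 applies with $\beta\chi^2>1$. At every maximizer, $t$ is nonconstant and $q$ increases with $t$, while the test posterior $\frac12\big(1+\eta t(1-\beta\chi^2)\big)$ strictly decreases with $t$. ∎
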